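# Price Floors Give Global Geometric Convergence of Gradient Projection in Collaborative Content Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng and Xia assign clients to servers by minimizing the sum of the $q$th powers of the link utilizations plus a server barrier. For $q>2$, they prove that distributed gradient projection converges geometrically near an optimum at which every link carries traffic. We remove both restrictions by having each link keep its price above a slowly vanishing floor. On every network and from every feasible starting point, the iterates then converge geometrically to an exact minimizer of the same objective. This also holds with bounded diagonal scaling and, for a smaller step size, with bounded delays. For the algorithm without floors, we give a necessary and sufficient condition for global geometric convergence, and show that the objective error of any other synchronous run has exact order $t^{-q/(q-2)}$. The condition holds for almost all link and server capacities. It also holds with high probability in random networks of sufficiently large logarithmic degree, with consistent minimum-hop routing, disjoint server and client sets of linear size, equal demands, and identical servers with spare capacity. In that regime, this confirms a suspicion of Zheng and Xia.**

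***Index Terms*—Content Distribution, Server Selection, Gradient Projection, Geometric Convergence, Asynchronous Algorithms, Random Networks**

## I. Introduction

When several servers hold the same content, a client can divide its download among them. The operator would like the clients to do this without congesting any link or overloading any server. Zheng and Xia [1] approximate this goal by a smooth convex program, in which a link of utilization $\mu$ costs $\mu^q$ for a large $q$. They solve the program by distributed gradient projection [2]. Every iteration costs a round of messages, so the rate of convergence matters.

Their rate theorem [1, Theorem 3], adapted from Luo and Tseng [3], has two restrictions when $q>2$. It applies only near an optimum, and it assumes that every link carries traffic at the optimum. Both arise because $\mu^q$ has no curvature at zero. Zheng and Xia obtain a global geometric rate for large $q$ only by changing the objective. They suspect that, in random networks, the original algorithm almost always has such a rate.

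Later work derives geometric convergence from quadratic growth or a Lipschitz error bound [4]–[6]. We will see that these properties can fail on a four-node network. Under the weaker growth that remains, the standard theory gives a polynomial rate [7].

This paper proves the following results for every real $q>2$.

1. **Every instance can be solved at a global geometric rate.** It is enough for each link to keep its price above a slowly vanishing floor. This requires no new messages, no knowledge of the optimum and no reduction of the synchronous step size, and the limit is an exact minimizer (Theorem 3). The result extends to the asynchronous scaled algorithm, for which [1] gives no rate (Theorem 4).
2. **The synchronous algorithm without floors has exactly two behaviors.** A run either converges geometrically or has objective error $\Theta(t^{-q/(q-2)})$. We characterize the instances on which slow runs exist (Theorem 2).
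3. **Those instances are exceptional.** They form a null set of link and server capacities (Theorem 5). They also have vanishing probability in the random network model of [1], under the conditions of Theorem 6.

Section II states the problem and explains why unused links must be expected. Section III treats the algorithm without floors, and Section IV introduces the floors. Section V concerns random networks. Sections VI and VII contain further related work and the conclusion. The theorems are proved in Section VIII.

### A. Notation

The network is a directed graph $G=(N,E)$ with link capacities $u_e>0$. The server set $S\subseteq N$ and the client set $C\subseteq N$ may intersect. Server $i$ has capacity $K_i>0$, and client $j$ has demand $Q_j>0$. Traffic from $i$ to $j$ has rate $x_{ij}$ and follows a fixed simple path $P_{ij}$, which is empty if $i=j$. We write $x_j=(x_{ij})_{i\in S}$.

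The flow on link $e$ is $y_e=\sum_{P_{ij}\ni e}x_{ij}$, and its utilization is $\mu_e=y_e/u_e$. The load of server $i$ is $z_i=\sum_jx_{ij}$. Links and servers are both called *resources*, and $w=(y,z)=Fx$ is the vector of their loads. We put $\bar u=\max_eu_e$. Norms and distances are Euclidean.

## II. Problem Formulation and Motivation

### A. The Flow Assignment Problem

The problem in [1, (15)–(16)] is to minimize

$$f(x)=\sum_{e\in E}\mu_e^q+\sum_{i\in S}b(z_i-K_i)\tag{1}$$

over $\mathcal X=\{x\ge0:\sum_ix_{ij}=Q_j\ \forall j\in C\}$. The extended barrier has parameters $\epsilon,\rho>0$ and is given by

$$b(s)=\begin{cases}-\epsilon^q\ln(-s),&s\le-\rho,\\ \epsilon^q\big((s+\rho)^2+(s+\rho)/\rho-\ln\rho\big),&s>-\rho.\end{cases}$$

We assume $q>2$ throughout, since [1] already gives a global rate for $q=2$.

The *price* of a resource is the derivative of its cost with respect to its load. The price of a path is the price of its server plus the prices of its links, and it equals $\partial f/\partial x_{ij}$. An assignment is optimal exactly when every client uses only its cheapest paths.

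Let $f^*$ be the minimum and $\mathcal X^*$ the optimal set. The resource costs are strictly convex, so all optima have the same load vector $w^*$, and $\mathcal X^*=\{x\in\mathcal X:Fx=w^*\}$. Call a link *idle* if $y_e^*=0$ and *busy* otherwise. Let $I$ be the set of idle links, and let $R$ consist of the busy links and all servers.

Two constants enter the rates. The first measures the curvature on $R$:

$$m=\min\Big\{\min_{e\in E\setminus I}\frac{(q-1)(\mu_e^*)^{q-2}}{u_e^2},\ \min_{i\in S}\frac{\epsilon^q}{2K_i^2},\ \epsilon^q\Big\}>0.\tag{2}$$

The second comes from Hoffman's bound [8]. There is an $H>0$, depending only on the paths, such that for every set $J$ of resources and every $x\in\mathcal X$,

$$\operatorname{dist}\big(x,\{x'\in\mathcal X:(Fx')_J=w_J^*\}\big)\le H\|w_J-w_J^*\|.\tag{3}$$

### B. Motivation: Idle Links Are Unavoidable

The rate theorem of [1] assumes the following.

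- $A1$: There are no idle links.

Call the routing *consistent* if every subpath of a path $P_{ij}$ that leads from a server $k$ to a client $l$ equals $P_{kl}$. Shortest-path routing with consistent tie-breaking has this property.

**Proposition 1:** If the routing is consistent and every server has an incoming link, then $A1$ fails.

*Proof:* Let $k$ be a server of least price at an optimum. Suppose a link entering $k$ is busy. It then lies on a used path $P_{ij}$, whose remainder from $k$ is $P_{kj}$. The path $P_{kj}$ has no greater server price and omits a link of positive price. It is therefore strictly cheaper than $P_{ij}$, a contradiction. ■

Thus, under consistent routing, $A1$ fails on every connected network with two-way links.

## III. Gradient Projection Without Floors

### A. The Algorithm

Given path prices $\lambda_{ij}(t)$, client $j$ chooses $s\in\operatorname{argmin}_i\lambda_{ij}(t)$ and computes

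$$\begin{aligned}\bar x_{ij}(t)&=\big[x_{ij}(t)-\delta_{ij}(t)(\lambda_{ij}(t)-\lambda_{sj}(t))\big]_+\quad(i\ne s),\\ \bar x_{sj}(t)&=Q_j-\sum_{i\ne s}\bar x_{ij}(t),\\ x_j(t+1)&=x_j(t)+\alpha_j(t)\big(\bar x_j(t)-x_j(t)\big).\end{aligned}\tag{4}$$

Here $\alpha_j(t)\in[\underline a,1]$ and $\delta_{ij}(t)\in[\delta_-,\delta_+]$, where $\underline a,\delta_->0$. Equal step sizes give Algorithm 1 of [1]. The diagonally scaled algorithm of [1] is also covered: its scaling terms are bounded on $\mathcal X$, and the server terms keep them away from zero.

In the *synchronous algorithm*, every client updates at every time, with $\lambda(t)=\nabla f(x(t))$. Let $L$ be a Lipschitz constant of $\nabla f$ on $\mathcal X$. We require

$$\delta_+\le\frac1{L|S|}.\tag{5}$$

The rates are expressed through the increasing concave function

$$\omega(\sigma)=\frac{\underline a\,\delta_-\sigma}{2+4\delta_-\sigma}<\frac14.$$

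### B. The Analysis of Convergence

Put $\mathcal X^\flat=\{x\in\mathcal X:w_R=w_R^*\}$. This set contains $\mathcal X^*$. We replace $A1$ by the following condition.

- $A2$: $\mathcal X^\flat=\mathcal X^*$. That is, an assignment that gives the servers and busy links their optimal loads places no flow on idle links.

Given $w^*$, one linear program decides $A2$. The condition holds whenever the idle links contain no directed cycle. Indeed, for $x\in\mathcal X^\flat$, flow conservation makes $y-y^*$ a nonnegative circulation supported on $I$.

**Theorem 2 (Classification of Rates):** Run the synchronous algorithm under (5) from any $x(0)\in\mathcal X$.

(a) If $A2$ holds, then for all $t\ge0$,
$$f(x(t+1))-f^*\le\big(1-\omega(m/H^2)\big)\big(f(x(t))-f^*\big).$$

(b) On every instance, $x(t)$ converges to an optimum. Either $f(x(t))-f^*=O(e^{-ct})$ for some $c>0$, or
$$f(x(t))-f^*=\Theta\big(t^{-q/(q-2)}\big).$$

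(c) If $A2$ fails, the second alternative holds for every $x(0)$ in a relatively open subset of $\mathcal X$ whose closure contains $\mathcal X^*$.

Hence the algorithm converges geometrically from every starting point if and only if $A2$ holds. Bounded diagonal scaling does not change this.

**Remark 1** In (a), $L$ need only be a Lipschitz constant on a level set containing $x(0)$, as in [1]. See the note after Lemma 8.

## IV. The Algorithm with Price Floors

### A. A Degenerate Problem

Consider the line $3-1-2-4$. Nodes $1,2$ are servers of equal capacity $K>1$, and nodes $3,4$ are clients of unit demand. With $s=x_{14}$ and $s'=x_{23}$, the objective is a constant plus

$$(s/u_{12})^q+(s'/u_{21})^q+b(1+s-s'-K)+b(1-s+s'-K).$$

The only optimum is $s=s'=0$, whereas $\mathcal X^\flat=\{s=s'\}$. So $A2$ and quadratic growth both fail, whatever the link capacities.

Take unit link capacities, $\alpha_j\equiv1$ and a constant step size $\delta$. A run starting from a small $s=s'>0$ obeys

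$$s(t+1)=s(t)-\delta q\,s(t)^{q-1}.\tag{6}$$

The two servers exchange useless traffic, and the price of this exchange falls much faster than its volume. A floor keeps that price up until the traffic has gone.

### B. Gradient Projection with Price Floors

Each link keeps a nonincreasing sequence of floors satisfying

$$\theta_0(t+1)^{-\gamma}\le\theta_e(t)\le\theta_1(t+1)^{-\gamma},\qquad0<\gamma<\frac1{q-2}.\tag{7}$$

The constants $0<\theta_0\le\theta_1$ are arbitrary.

**Algorithm 1** Gradient Projection with Price Floors

- Link $e$ announces the price $\dfrac q{u_e}\max\{\mu_e(t),\theta_e(t)\}^{q-1}$.
- Server $i$ announces its usual price $b'(z_i(t)-K_i)$.
- Each client adds up the announced prices on each of its paths and applies (4).

The resulting path prices form the gradient of $f_{\theta(t)}$, where

$$f_\theta(x)=\sum_{e}\varphi_{\theta_e}(\mu_e)+\sum_ib(z_i-K_i),\qquad\varphi_\vartheta(\mu)=\int_0^\mu q\max\{s,\vartheta\}^{q-1}\,ds.$$

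**Theorem 3 (Global Geometric Convergence on Every Instance):** Run Algorithm 1 synchronously under (5) and (7). Put

$$\omega^*=\omega\Big(\frac m{2H^2}\Big),\qquad\bar U=2\big(\max_{\mathcal X}f-f^*\big)+2(q-1)|E|\theta_1^q.$$

There is a $T$, independent of $x(0)\in\mathcal X$, such that

$$f(x(t))-f^*\le\bar U(1-\omega^*)^{t-T}\qquad\text{for all }t\ge0.\tag{8}$$

The sequence $x(t)$ converges geometrically to a point of $\mathcal X^*$. If $\alpha_j\equiv1$, all idle links carry exactly zero flow from some time on.

The rate $\omega^*$ does not involve the floors, and it is at least half the rate in Theorem 2(a). To describe $T$, let $\mu_{\min}$ be the least optimal utilization of a busy link, and put

$$\kappa=\gamma(q-2)<1,\qquad\omega_0=\omega\Big(\frac{\theta_0^{q-2}}{H^2\bar u^2}\Big),\qquad T_1=\Big\lceil\Big(\frac{(2|E|)^{1/(q-1)}\theta_1}{\mu_{\min}}\Big)^{1/\gamma}\Big\rceil.$$

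If no link is busy, take $T_1=1$. For fixed $q$ and $\gamma$, the proof gives $T=O(T_1+1/\omega^*+\omega_0^{-1/(1-\kappa)})$, up to logarithmic factors.

**Remark 2** The upper limit on $\gamma$ is sharp. The run (6) satisfies $s(t)\ge c(t+1)^{-1/(q-2)}$ for some $c\in(0,1)$. If $\gamma\ge1/(q-2)$ and $\theta_1\le c$, the floors never affect this run, and it stays slow.

### C. Asynchronous Algorithm

We use the bounded-delay model of [1], [9]. Let $B\ge1$.

- Each client applies (4) at least once in any $B$ consecutive time slots. At other times it keeps its rates.
- The price posted by resource $r$ at time $t$ is a convex combination of the values of its price function at $w_r(t-B),\dots,w_r(t)$. We set $x(\tau)=x(0)$ for $\tau<0$.
- For a link, that function uses the floor $\theta_e(t)$ that was in force when the posted price was computed.
- The path price $\lambda_{ij}(t)$ is the sum of the prices posted at time $t$.

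The model of [1] corresponds to $B=B_1+B_2$. A link can satisfy (7) by using a multiple of $k^{-\gamma}$ at its $k$th update, so no common clock is needed.

Let $L'$ be $\|F\|^2$ times a common Lipschitz constant of the resource prices over the feasible loads.

**Theorem 4 (Asynchronous Geometric Convergence):** Suppose (7) holds and

$$\delta_+\le\frac{2\underline a}{(3B+2)L'|S|}.$$

On every instance, the asynchronous algorithm with floors satisfies $f(x(t))-f^*\le c'e^{-ct}$ for all $t$. The constants $c,c'>0$ do not depend on the starting point or on the timing of the updates. Moreover, $x(t)$ converges geometrically to an optimum. Under $A2$, the same conclusions hold without floors.

## V. Results for Random Networks

We now ask how often the floors are needed.

**Theorem 5 (Generic Capacities):** Fix the graph, the paths, the demands and $q,\epsilon,\rho$.

(a) Condition $A2$ holds for Lebesgue-almost every $(u,K)$.

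(b) Fix $K$ as well. For almost every $u$, each of the following implies $A2$:

- (i) No path enters a server.
- (ii) At some optimum, $0<z_i<K_i-\rho$ for every server, and every client uses at least two servers.

The example in Section IV-A shows that generic link capacities alone are not enough. This matters because the servers in the random model of [1] are identical and may relay traffic.

We consider that model in the following form. Each pair among $n$ nodes is joined by two opposite links, independently with probability $p$, and the graph is conditioned to be connected. Link capacities are drawn independently from a density on $[u_-,u_+]\subset(0,\infty)$. All servers have capacity $K$, and all clients have demand $Q$. The sets $S$ and $C$ are chosen independently of the graph and the capacities.

**Theorem 6 (Random Networks):** Fix $q,\epsilon,\rho,K,Q,u_-,u_+$ and $\eta>0$. Suppose that:

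- $S$ and $C$ are disjoint, and each has at least $\eta n$ nodes;
- $Q|C|/|S|\le K-\rho-\eta$;
- the routing is consistent and uses the direct link whenever a server and a client are adjacent.

There is a constant $c(\eta)$ such that, if $np\ge c(\eta)\ln n$, then $A2$ holds with probability tending to one as $n\to\infty$.

In these networks $A1$ always fails, by Proposition 1. Nevertheless, with high probability the unmodified algorithm contracts the objective error at every iteration, from every starting point.

## VI. Other Related Work

The closest predecessor of [1] is [3], which needs the curvature of all link costs to be bounded away from zero. The passage from quadratic growth to a geometric rate, and from Hölder growth to a polynomial upper bound, is now standard [4], [5], [7]. Lemma 8 is a version of that argument for the update (4). Necoara, Nesterov and Glineur [4] also show that quadratic growth is necessary for Euclidean gradient projection to contract the distance to the optimal set uniformly. Theorem 2 adds the network criterion and the exact rate of each slow run.

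Asynchronous geometric rates under an error bound appear in [3], [6], [10], and we control the delays in the manner usual in that literature. With floors, Theorem 4 needs no such hypothesis on $f$.

Under higher-order growth, restarted acceleration improves the polynomial exponent [11]. Davis, Drusvyatskiy and Jiang [12] obtain a nearly linear local rate for unconstrained problems with quartic growth; see also [13]. Polyak-type steps give a linear rate for objectives such as $\|Ax\|^p$ [14]. The methods of [12]–[14] choose long steps from global quantities. Theorems 3 and 4 use the structure of (1) to obtain a global geometric rate with constraints, bounded steps and local information.

Several of our ideas have precedents. That a small perturbation can preserve minimizers is the principle of exact regularization [15]. Slowly vanishing thresholds are used to identify active constraints in [16]. Alternatives between slow and fast decay are known for evolution equations [17], [18]. Generic quadratic growth under arbitrary linear perturbations is proved in [19]. A change of capacities is a more limited perturbation, since it cannot give an unused link a positive price, and Theorem 5 relies on flow conservation instead.

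## VII. Conclusion

Idle links are unavoidable in two-way networks with consistent routing, but they slow gradient projection to a polynomial rate only when $A2$ fails. A vanishing price floor removes that slowdown on every instance and preserves the exact minimizers.

The results concern the smooth problem (1), and their constants depend on the instance. In particular, $m$ is small when a busy link is lightly loaded. We have not determined the probability of $A2$ in random networks of bounded average degree with identical servers.

## VIII. Proofs of the Convergence Results

The symbols $c,c'$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the instance and the parameters of the algorithm. We write $\Gamma(x)=f(x)-f^*$.

### A. One Iteration

For an update (4) with an arbitrary price vector $\lambda$, put $\pi_j=\langle\lambda_j,x_j-\bar x_j\rangle$.

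**Lemma 7:** We have $\|\bar x_j-x_j\|^2\le|S|\delta_+\pi_j$. For every $x'\in\mathcal X$,

$$\langle\lambda_j,x_j-x_j'\rangle\le\pi_j+\sqrt{\pi_j/\delta_-}\,\|x_j-x_j'\|.\tag{9}$$

*Proof:* For $i\ne s$, put $d_i=\lambda_{ij}-\lambda_{sj}\ge0$ and $h_i=\min\{x_{ij},\delta_{ij}d_i\}$. Then $\pi_j=\sum d_ih_i\ge\sum h_i^2/\delta_+$, and

$$\|\bar x_j-x_j\|^2=\sum h_i^2+\Big(\sum h_i\Big)^2\le|S|\sum h_i^2.$$

The left side of (9) equals $\sum d_i(x_{ij}-x'_{ij})$. The terms with $h_i=x_{ij}$ contribute at most $\pi_j$. The other terms have $d_i^2\le d_ih_i/\delta_-$, and the Cauchy–Schwarz inequality bounds their sum by the last term of (9). ■

**Lemma 8:** Let $\theta\ge0$, and let $x^+$ result from a synchronous update of $x$ with $\lambda=\nabla f_\theta(x)$, under (5). Then

$$\|x^+-x\|^2\le\frac2L\big(f_\theta(x)-f_\theta(x^+)\big).\tag{10}$$

If $x'\in\mathcal X$ and $\sigma>0$ satisfy $f_\theta(x)-f_\theta(x')\ge\sigma\|x-x'\|^2$, then

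$$f_\theta(x)-f_\theta(x^+)\ge\omega(\sigma)\big(f_\theta(x)-f_\theta(x')\big).\tag{11}$$

*Proof:* Both $f_\theta$ and $f-f_\theta$ are convex, as one sees from the derivative of each link term. Hence $f_\theta$ inherits from $f$ the inequality

$$f_\theta(x^+)\le f_\theta(x)+\langle\lambda,x^+-x\rangle+\tfrac L2\|x^+-x\|^2.$$

The inner product is $-\sum_j\alpha_j\pi_j$. By Lemma 7 and (5), $L\|x^+-x\|^2\le\sum_j\alpha_j\pi_j$. The decrease in $f_\theta$ is therefore at least $\frac12\sum_j\alpha_j\pi_j$, which gives (10).

Put $\pi=\sum_j\pi_j$ and $g=f_\theta(x)-f_\theta(x')$. Convexity, (9) and Cauchy–Schwarz give

$$g\le\pi+\sqrt{\frac{\pi g}{\delta_-\sigma}}\le\pi+\frac g2+\frac\pi{2\delta_-\sigma}.$$

Thus $\pi\ge g\delta_-\sigma/(1+2\delta_-\sigma)$. Since the decrease is at least $\underline a\pi/2$, (11) follows. ■

For Remark 1, take $\theta=0$ and $x^+\ne x$. Then $x^+-x$ is a descent direction. If $f$ returned to the value $f(x)$ on the segment from $x$ to $x^+$, the segment up to the first return would lie in the level set. The same estimate would give a strict decrease at that point. So the whole segment lies in the level set, and the proof applies.

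### B. Growth of the Objective

Call a floor vector $\theta\ge0$ *low* if $\sum_{e\in E\setminus I}(\theta_e/\mu_e^*)^{q-1}\le1/2$. The zero vector is low, and so is $\theta(t)$ for $t\ge T_1$. For a low $\theta$ and any $x^*\in\mathcal X^*$, define

$$\Psi_\theta(x)=f_\theta(x)-f_\theta(x^*),\qquad Z(\theta)=\prod_{e\in E\setminus I}\Big(1-\Big(\frac{\theta_e}{\mu_e^*}\Big)^{q-1}\Big),\qquad U_\theta=\frac{\Psi_\theta}{Z(\theta)}.$$

Note that $1/2\le Z(\theta)\le1$. Lowering a floor can increase $\Psi_\theta$, and the factor $Z$ compensates for this.

**Lemma 9:** Let $\theta$ be low and $x\in\mathcal X$.

(a) If $0\le\theta'\le\theta$, then $U_{\theta'}(x)\le U_\theta(x)$. In particular, $\Gamma(x)\le U_\theta(x)$.

(b) $\Psi_\theta(x)\ge Z(\theta)\,m\|w_R-w_R^*\|^2+\sum_{e\in I}\varphi_{\theta_e}(\mu_e)$.

(c) Suppose all $\theta_e\ge\vartheta>0$. Then $\Psi_\theta(x)\ge\sigma\operatorname{dist}(x,\mathcal X^*)^2$ with $\sigma=H^{-2}\min\{m/2,\vartheta^{q-2}/\bar u^2\}$. The same holds with $\sigma=m/(2H^2)$ if

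$$\Psi_\theta(x)\le\frac{2\vartheta^{2q-2}}{m\bar u^2}.\tag{12}$$

*Proof:* Idle links contribute nothing to $\nabla f(x^*)$. Therefore

$$\Psi_\theta(x)=D_0+\sum_{e\in E\setminus I}D_e+\sum_{e\in I}\varphi_{\theta_e}(\mu_e),\tag{13}$$

where

$$\begin{aligned}D_0&=\langle\nabla f(x^*),x-x^*\rangle+\sum_i\int_{z_i^*}^{z_i}\big(b'(s-K_i)-b'(z_i^*-K_i)\big)\,ds,\\ D_e&=\int_{\mu_e^*}^{\mu_e}q\big(\max\{s,\theta_e\}^{q-1}-(\mu_e^*)^{q-1}\big)\,ds.\end{aligned}$$

All terms of (13) are nonnegative. The term $D_0$ does not depend on $\theta$, and the idle terms are nondecreasing in $\theta$. If $\mu_e\ge\mu_e^*$, then $D_e$ does not depend on $\theta_e$. Otherwise,

$$\frac{D_e}{(\mu_e^*)^{q-1}-\theta_e^{q-1}}=q\int_{\mu_e}^{\mu_e^*}\min\Big\{1,\frac{(\mu_e^*)^{q-1}-s^{q-1}}{(\mu_e^*)^{q-1}-\theta_e^{q-1}}\Big\}\,ds,$$

which is nondecreasing in $\theta_e$. So each term of (13), divided by $Z(\theta)$, is nondecreasing in every floor. This proves (a).

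By this termwise monotonicity, it suffices for (b) to show that $D_0+\sum D_e\ge m\|w_R-w_R^*\|^2$ at $\theta=0$. There, Taylor's formula and $\mu_e^*+s(\mu_e-\mu_e^*)\ge(1-s)\mu_e^*$ give

$$D_e\ge(\mu_e-\mu_e^*)^2q(q-1)(\mu_e^*)^{q-2}\int_0^1(1-s)^{q-1}ds\ge m(y_e-y_e^*)^2.$$

The price of server $i$ has slope at least $\epsilon^q\min\{K_i^{-2},2\}\ge2m$ at nonnegative loads. Hence $D_0\ge m\|z-z^*\|^2$, and (b) follows.

For (c), the definition of $\varphi$ gives both $\varphi_{\theta_e}(\mu)\ge\vartheta^{q-2}\mu^2$ and $\varphi_{\theta_e}(\mu)\ge\vartheta^{q-1}\mu$. The first bound, together with (b) and (3), proves the first claim. Under (12), the second bound gives, for $e\in I$,

$$y_e^2\le\frac{\bar u^2\varphi_{\theta_e}(\mu_e)^2}{\vartheta^{2q-2}}\le\frac{\bar u^2\Psi_\theta(x)}{\vartheta^{2q-2}}\varphi_{\theta_e}(\mu_e)\le\frac2m\varphi_{\theta_e}(\mu_e).$$

Thus $\Psi_\theta(x)\ge\frac m2\|w-w^*\|^2$, and (3) proves the second claim. ■

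### C. Proof of Theorem 2

Put $Y(x)=(\sum_{e\in I}\mu_e^q)^{1/q}$. This is a seminorm of $x$, so it is Lipschitz. On $\mathcal X^\flat$ we have $\Gamma=Y^q$. Lemma 9(b) at $\theta=0$, together with (3) and the boundedness of $\Gamma$, gives

$$Y^q\le\Gamma,\qquad\operatorname{dist}(x,\mathcal X^\flat)^2\le\frac{H^2}m\Gamma,\qquad\operatorname{dist}(x,\mathcal X^*)\le c'\Gamma^{1/q}.\tag{14}$$

Under $A2$, the second inequality and Lemma 8 prove (a).

*Upper bound.* Write $\Gamma_t$ and $Y_t$ for the values at $x(t)$. By the third inequality in (14), Lemma 8 applies with $\sigma=c\Gamma_t^{1-2/q}$. It yields $\Gamma_{t+1}\le\Gamma_t-c\Gamma_t^{2-2/q}$. While $\Gamma_t$ is positive, $\Gamma_t^{-(q-2)/q}$ therefore increases by at least a constant per step. Hence $\Gamma_t=O(t^{-q/(q-2)})$.

By (10) and Cauchy–Schwarz,

$$\sum_{k=\tau}^{t-1}\|x(k+1)-x(k)\|\le\sqrt{2(t-\tau)\Gamma_\tau/L}.\tag{15}$$

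For $t=2\tau$ this is $O(\tau^{-1/(q-2)})$. Summing over dyadic intervals shows that $x(t)$ converges. Its limit is optimal.

*The fast region.* Put $M=2^{q+1}$ and $c_0=\omega^*/2$. We claim that, for a small enough $\bar\Gamma>0$,

$$MY(x)^q\le\Gamma(x)<\bar\Gamma\quad\Longrightarrow\quad\Gamma(x^+)\le(1-c_0)\Gamma(x).\tag{16}$$

Let $x'$ be the point of $\mathcal X^\flat$ nearest to $x$. Since $q>2$, for small $\bar\Gamma$ we have

$$Y(x')\le(\Gamma(x)/M)^{1/q}+c'\Gamma(x)^{1/2}\le2(\Gamma(x)/M)^{1/q}.$$

So $\Gamma(x')\le\Gamma(x)/2$, and

$$f(x)-f(x')\ge\frac{\Gamma(x)}2\ge\frac m{2H^2}\|x-x'\|^2.$$

Lemma 8 now gives (16).

*The slow region.* Let

$$\Omega=\{x\in\mathcal X:0<\Gamma(x)<\bar\Gamma,\ \Gamma(x)<2MY(x)^q\}.$$

For $x\in\Omega$, (10) gives

$$|Y(x^+)-Y(x)|\le c'\Gamma(x)^{1/2}\le c'\bar\Gamma^{1/2-1/q}Y(x).$$

After decreasing $\bar\Gamma$, we obtain $Y(x^+)^q\ge(1-c_0)Y(x)^q$. In particular, $Y(x^+)\ge Y(x)/2>0$.

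If $\Gamma(x)<MY(x)^q$, then $\Gamma(x^+)<MY(x)^q\le2MY(x^+)^q$. Otherwise, (16) gives $\Gamma(x^+)<2M(1-c_0)Y(x)^q\le2MY(x^+)^q$. In both cases $x^+\in\Omega$.

*The two alternatives.* A run that never enters $\Omega$ eventually satisfies the hypothesis of (16) at every step, so it converges geometrically.

A run that enters $\Omega$ at time $t_0$ stays there, with $Y_t>0$ and $Y_t\to0$. For large $t$, let $\tau\in[t_0,t)$ be the last time with $Y_\tau\ge2Y_t$. Then $Y_\tau\le2Y_{\tau+1}<4Y_t$, and (15) gives

$$Y_t\le Y_\tau-Y_t\le c'\sqrt{t\Gamma_\tau}\le c'\sqrt t\,Y_t^{q/2}.$$

Thus $\Gamma_t\ge Y_t^q\ge ct^{-q/(q-2)}$ for all large $t$. This proves (b).

Finally, suppose $x'\in\mathcal X^\flat\setminus\mathcal X^*$, and take any $x^*\in\mathcal X^*$. At $x^*+s(x'-x^*)$ we have $\Gamma=Y^q=s^qY(x')^q>0$. These points lie in the relatively open set $\Omega$ for small $s>0$, which proves (c). ■

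### D. Proof of Theorem 3

For $t\ge T_1$, put $U(t)=U_{\theta(t)}(x(t))$ and $\vartheta(t)=\theta_0(t+1)^{-\gamma}$. Since $\mu^q\le\varphi_\vartheta(\mu)\le\mu^q+(q-1)\vartheta^q$, we have $U(t)\le\bar U$.

Apply Lemma 8 with $x'$ the optimum nearest to $x(t)$, and then Lemma 9(a). This gives

$$U(t+1)\le U_{\theta(t)}(x(t+1))\le(1-\omega(\sigma_t))U(t),\tag{17}$$

where $\sigma_t$ is any constant supplied by Lemma 9(c) with $\vartheta=\vartheta(t)$.

First use the constant that is always available. By concavity, $\omega(\sigma_t)\ge\min\{\omega^*,\omega_0(t+1)^{-\kappa}\}$. For $t\ge2T_1$, it follows that

$$U(t)\le\bar U\exp\Big(-\tfrac12\min\{\omega^*t,\ \omega_0t^{1-\kappa}\}\Big).$$

The threshold $2\vartheta(t)^{2q-2}/(m\bar u^2)$ decays only polynomially. Let $T\ge2T_1$ be the first time from which the displayed bound stays below this threshold. It is independent of $x(0)$, and taking logarithms gives the estimate stated after the theorem.

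Since $\Psi_\theta\le U_\theta$, condition (12) holds for all $t\ge T$. From then on, (17) holds with $\omega(\sigma_t)=\omega^*$. As $\Gamma(x(t))\le U(t)$, this proves (8) for $t\ge T$. For $t<T$, (8) follows from $\Gamma\le\bar U$.

By (10), $\|x(t+1)-x(t)\|^2\le2U(t)/L$. So $x(t)$ converges geometrically to an optimum $x^\infty$.

For the last assertion, let $\nu_j$ be the least path price of client $j$ at $x^\infty$, computed without floors. Eventually every busy link is above its floor. A path used by $x^\infty$ then has announced price $\nu_j+O(e^{-ct})$. A path of client $j$ that contains an idle link has flow $O(e^{-ct})$ and announced price at least

$$\nu_j+q\vartheta(t)^{q-1}/\bar u-O(e^{-ct}).$$

For large $t$, this path is not cheapest, and $\delta_-$ times its excess price exceeds its flow. Hence (4) sets its $\bar x_{ij}(t)$ to zero. ■

### E. Proof of Theorem 4

Put $\Delta(t)=x(t+1)-x(t)$. Let $\pi(t)$ be the sum of $\pi_j$ over the clients that update at time $t$. Both quantities are zero for $t<0$. With $\xi=L'|S|\delta_+/2$, Lemma 7 and the step size condition give

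$$\tfrac{L'}2\|\Delta(t)\|^2\le\xi\pi(t),\qquad(3B+2)\xi\le\underline a.$$

A floor does not increase the Lipschitz constant of a price. Hence, for $t'\ge t$,

$$\|\lambda(t)-\nabla f_{\theta(t)}(x(t'))\|\le L'\sum_{\tau=t-B}^{t'-1}\|\Delta(\tau)\|.\tag{18}$$

*Descent.* We have $\langle\lambda(t),\Delta(t)\rangle\le-\underline a\pi(t)$ and $L'\|\Delta(t)\|\|\Delta(\tau)\|\le\xi(\pi(t)+\pi(\tau))$. Using (18) with $t'=t$, we obtain

$$f_{\theta(t)}(x(t+1))-f_{\theta(t)}(x(t))\le-\big(\underline a-(B+1)\xi\big)\pi(t)+\xi\sum_{k=1}^B\pi(t-k).$$

For $t\ge T_1$, define

$$W(t)=2\xi\sum_{k=1}^B(B+1-k)\pi(t-k),\qquad V(t)=\frac{\Psi_{\theta(t)}(x(t))+W(t)}{Z(\theta(t))}.$$

Then $W(t+1)-W(t)=2\xi\big(B\pi(t)-\sum_{k=1}^B\pi(t-k)\big)$. Also, $Z(\theta(t))$ is nondecreasing and at most one. Together with Lemma 9(a), these facts give

$$V(t+1)\le V(t)-\xi\sum_{k=0}^B\pi(t-k).\tag{19}$$

Put $\Pi=\sum_{\tau=t-2B}^{t-1}\pi(\tau)$. For $t\ge T_1+B$, summing (19) yields

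$$V(t-B)-V(t)\ge\xi\Pi.\tag{20}$$

*The remaining error.* Fix such a $t$. Write $x=x(t)$ and $\Psi=\Psi_{\theta(t)}(x)$, and let $x^*$ be the optimum nearest to $x$. Let $t_j\in[t-B,t-1]$ be the last update of client $j$ before $t$. Define vectors $\hat\lambda$ and $\tilde\lambda$ by

$$\hat\lambda_j=\lambda_j(t_j),\qquad\tilde\lambda_j=\nabla_jf_{\theta(t_j)}(x).$$

We have $x_j=x_j(t_j)+\Delta_j(t_j)$ and $\langle\hat\lambda_j,\Delta_j(t_j)\rangle\le0$. Both parts of Lemma 7, summed over the clients, give

$$\langle\hat\lambda,x-x^*\rangle\le c'\Pi+c'\sqrt\Pi\,\|x-x^*\|.$$

Applying (18) to each of the $B$ possible values of $t_j$ gives $\|\tilde\lambda-\hat\lambda\|\le c'\sqrt\Pi$.

It remains to bound $\langle\nabla f_{\theta(t)}(x)-\tilde\lambda,x-x^*\rangle$. We split it into contributions from individual links.

- An idle link contributes at most zero. Its floor has not risen, and $x^*$ sends nothing through it.
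- A busy link with $\mu_e\ge\theta_e(t-B)$ contributes zero.
- If some busy link has $\mu_e<\theta_e(t-B)$, then $\mu_e\le2^{-1/(q-1)}\mu_e^*$, and Lemma 9(b) gives $\Psi\ge c$. The total contribution of such links is $O((t-B+1)^{-\gamma(q-1)})$, by (7).

So the inner product is at most $\Psi/2$ after a time that does not depend on the run. By convexity,

$$\Psi\le\langle\nabla f_{\theta(t)}(x),x-x^*\rangle\le\Psi/2+c'\Pi+c'\sqrt\Pi\,\|x-x^*\|.$$

*Conclusion.* Let $\sigma_t$ be supplied by Lemma 9(c), so that $\sigma_t\|x-x^*\|^2\le\Psi$. Since $\sigma_t$ is bounded above, the last inequality gives $\Psi\le c'\Pi/\sigma_t$. Also $W(t)\le c'\Pi$, so $V(t)\le c'\Pi/\sigma_t$. By (20),

$$V(t)\le\frac{V(t-B)}{1+c\sigma_t}.$$

We can always take $\sigma_t\ge c(t+1)^{-\kappa}$, which gives $V(t)\le c'\exp(-ct^{1-\kappa})$. Since $\Psi\le V(t)$, condition (12) holds after a fixed time. From then on we can take $\sigma_t=m/(2H^2)$, and $V(t)$ decays geometrically.

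Finally, $\Gamma(x(t))\le V(t)$, and (19) gives $\|\Delta(t)\|^2\le c'V(t)$. Both conclusions follow. Without floors and under $A2$, the same proof applies with $\theta\equiv0$ and $\sigma_t=m/H^2$, by (14). ■

### F. Proof of Theorem 5

Suppose $A2$ fails. Choose an optimum $x^*$; in case (ii), choose the one named there. Let $\mathcal P$ be its support, and take $x'\in\mathcal X^\flat\setminus\mathcal X^*$.

Idle links have zero price, so $\langle\nabla f(x^*),x'-x^*\rangle=0$. Every path used by $x'$ is therefore a cheapest path at $x^*$. One of them, say $P_{ij}$, contains an idle link. Choose $(k,j)\in\mathcal P$ and put $v=F(\mathbf 1_{ij}-\mathbf 1_{kj})$, where $\mathbf 1_{ij}$ is a unit vector.

There are finitely many choices of $(\mathcal P,i,j,k)$. It suffices to show that each occurs only on a null set of capacities. Fix one. It determines $I$ and $E_+=E\setminus I$.

*Parametrizing the capacities.* Let $\mathcal A$ be the affine space of vectors $Fx$, where $x$ is supported on $\mathcal P$, has client totals $Q_j$, and may have either sign. Let $\mathcal V$ be its direction space. The vector $\lambda^*$ of optimal resource prices satisfies

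$$\lambda^*\perp\mathcal V,\qquad\langle\lambda^*,v\rangle=0.\tag{21}$$

For every $(y,z)\in\mathcal V+\mathbb Rv$, the net outflow of $y$ is $z_l$ at a server $l$ and zero at every other node. Vectors in $\mathcal V$ vanish on $I$. Hence restriction to $E_+$ maps $\mathcal V$ injectively onto a subspace $\mathcal V_+\subseteq\mathbb R^{E_+}$.

The first condition in (21) therefore determines the component of $\lambda^*_{E_+}$ in $\mathcal V_+$ as a linear function of the server prices. Let $\zeta\in\mathcal V_+^\perp$ be the other component. The busy capacities are recovered from

$$u_e=\big(q(y_e^*)^{q-1}/\lambda_e^*\big)^{1/q}.$$

So $u_{E_+}$ is a locally Lipschitz function of $(w^*,\zeta,K)$, on the open set where these flows and prices are positive. Moreover, $\dim(\mathcal A\times\mathcal V_+^\perp)=|E_+|$.

Locally Lipschitz maps between spaces of equal dimension preserve null sets, and the idle capacities only add free coordinates. It is thus enough to show that $\langle\lambda^*,v\rangle=0$ confines $(w^*,\zeta,K)$ to a null set in (a), and $(w^*,\zeta)$ to a null set in (b).

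*Case 1: $v_{E_+}\notin\mathcal V_+$.* For each $(w^*,K)$, the equation places $\zeta$ in an affine hyperplane of $\mathcal V_+^\perp$. Fubini's theorem gives the claim.

*Case 2: $v_{E_+}=v'_{E_+}$ for some $v'\in\mathcal V$.* The link part of $v-v'$ is the indicator of $P_{ij}\cap I$. Let $\chi$ be its server part. At the head $l$ of the last idle link of the simple path $P_{ij}$, this indicator has net outflow $-1$. So $l$ is a server entered by a path, and $\chi_l=-1$. This is impossible under (i). In the other cases, (21) gives

$$\sum_{i'\in S}\chi_{i'}\,b'(z^*_{i'}-K_{i'})=0.\tag{22}$$

For (a), the left side is strictly monotone in $K_l$, so the solutions form a null set.

Under (ii), server $l$ serves a client $j'$ that also uses a server $l'\ne l$. Consider any line in $\mathcal A$ with direction $F(\mathbf 1_{lj'}-\mathbf 1_{l'j'})$ and parameter $s$. Where all server loads satisfy $z_{i'}<K_{i'}-\rho$, equation (22) has the form

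$$-\frac1{c_1-s}+\frac{\chi_{l'}}{c_2+s}=c_3,\qquad c_1+c_2>0.$$

This has at most two solutions. Fubini's theorem again gives a null set. ■

### G. Proof of Theorem 6

We show that condition (ii) of Theorem 5 holds with high probability.

*Expansion.* For nonempty $S'\subseteq S$ and $C'\subseteq C$, put $\beta_S=|S'|/|S|$ and $\beta_C=|C'|/|C|$. Call the pair *large* if

$$\max\{\beta_S,\beta_C\}\ge1-\tfrac32\min\{\beta_S,\beta_C\}.$$

In a large pair, the maximum is at least $2/5$. We claim that, with high probability, the number of links from $S'$ to $C'$ in every large pair is at least

$$\tfrac12p|S'||C'|\ \ge\ \tfrac15p|S||C|\min\{\beta_S,\beta_C\}.\tag{23}$$

Suppose the set with the smaller fraction has $k$ elements. The complement of the other set then has at most $3k/(2\eta)$ elements. So there are at most $2(n+1)^{k+3k/(2\eta)}$ such pairs. For each of them, the number of links is binomial with mean at least $2\eta npk/5$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\eta npk/20}$.

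The sum over $k\ge1$ tends to zero if $c(\eta)$ is large enough. Connectivity then also has probability tending to one, so conditioning on it does not affect the claim. From now on, assume (23).

*Level sets of the prices.* Fix an optimum. Let $\lambda_i$ be the price of server $i$, and let $\nu_j$ be the least path price of client $j$. Put

$$S(s)=\{i:\lambda_i\le s\},\qquad C(s)=\{j:\nu_j>s\},$$

with fractions $\beta_S(s)$ and $\beta_C(s)$.

The servers are identical, so those in $S(s)$ are the least loaded. Together they send at most $Q|C|\beta_S(s)$. Clients outside $C(s)$ are served only by $S(s)$. Hence

$$\beta_S(s)+\beta_C(s)\ge1.\tag{24}$$

Follow a used path and accumulate its price, starting with the price of its server. The accumulated price never decreases. By consistency and optimality, it is at most $\lambda_k$ at a server $k$ and at least $\nu_l$ at a client $l$. So a used path cannot visit $S(s)$ after $C(s)$.

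For $h>0$, a used path therefore contains at most one link from $S(s)$ to $C(s+h)$. If it contains one, it starts in $S(s)$ and ends in $C(s+h)$. The total flow on these links is consequently at most

$$Q|C|\min\{\beta_S(s),\beta_C(s+h)\}.\tag{25}$$

Set $y_0=5Q/(p|S|)$ and $h=qy_0^{q-1}/u_-^q$. A link from $k\in S(s)$ to $l\in C(s+h)$ is itself the path $P_{kl}$. Its price is at least $\nu_l-\lambda_k>h$, so its flow exceeds $y_0$. Comparing (23) with (25) shows that the pair $S(s),C(s+h)$ is not large when both sets are nonempty.

By (24), we then have

$$\beta_S(s+h)>\tfrac32\beta_S(s)\quad\text{or}\quad\beta_C(s)>\tfrac32\beta_C(s+h).$$

Since $\beta_S$ is nondecreasing and $\beta_C$ is nonincreasing, the ratio $\beta_S/\beta_C$ grows by a factor of at least $3/2$ from $s$ to $s+h$. Start at $s_0=\min_i\lambda_i$. The ratio lies in $[1/n,n]$ as long as $\beta_C>0$. Therefore

$$\max_j\nu_j-s_0\le h(5\ln n+1)=O\big((\ln n)^{2-q}\big)=o(1).\tag{26}$$

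*Conclusion.* By (26), every busy link has price $o(1)$, and hence flow $o(1)$. All paths are nonempty, so for large $n$ every client uses at least two servers.

A server with positive load has price at most $\max_j\nu_j$, and a server with no load has price $s_0$. So all server prices differ by $o(1)$. The slope of the common price function is bounded below, which gives $z_i^*=Q|C|/|S|+o(1)$ uniformly in $i$. For large $n$, these loads lie in $(0,K-\rho)$.

Condition (ii) thus holds. Given the graph, there are finitely many routings, and the capacities have a density. The exceptional null sets of Theorem 5(b) therefore have probability zero. ■
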